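\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}
\newtheorem{Def}{Definition}[section]
\newtheorem{Notation}[Def]{Notation}
\newtheorem{As}[Def]{Assumption}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Theorem}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Test}[Def]{Hypothesis Test}
\newtheorem{Rm}[Def]{Remark}
\newtheorem{Int}[Def]{Interpretation}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Pb}{\mathbb{P}_n^*}
\newcommand{\Tn}{\widehat{T}_n}
\newcommand{\Ns}{N_{\mathrm{sing}}}

\begin{document}
\title{Covering Dimension and Finite Sample Tests\\ for Uniqueness of Descriptors}
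\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for M-estimators usually presupposes that the population loss has a single minimizer, the descriptor. We construct a test for this assumption which keeps its level at every sample size and for every population with several descriptors. We assume only that the loss is continuous, that the data space and the parameter space are compact metric spaces, and that the latter has finite covering dimension $p$. The statistic is the sample size times a Hellinger-type divergence from a Bayesian bootstrap measure to the weak closure of the set of measures with more than $m$ descriptors. For populations in this set, we show that each of its moments is at most that of the $\chi^2$ distribution with $m(p+1)$ degrees of freedom. For all $m$ and $p$ there are examples which attain the bound asymptotically. No smoothness, convexity or entropy condition enters, and the descriptors may form a continuum. The test is consistent against every population outside the closure of the null hypothesis. If some valid test with open rejection region detects a given population from $r$ observations, ours detects it from $O(r^2)$ observations, for fixed $m$, $p$ and error probabilities. In general no test achieves an exponent below $2$. For twice continuously differentiable losses on closed manifolds, the same construction tests against non-uniqueness and a singular Hessian at once.
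\end{abstract}

\section{Introduction}

Fr\'echet means, least squares curve fits and fitted mixture models are all \emph{descriptors}: they minimize an expected loss, the \emph{Fr\'echet function}. Limit theorems for their estimators, such as those of \cite{BP05} and \cite{EH19}, start from the assumption that the population descriptor is unique. For means, this is guaranteed under non-positive curvature \citep{Sturm03} and for concentrated populations \citep{Afsari11}. Elsewhere it can fail, and near a population where it fails the mean cannot be estimated uniformly well \citep{HEH24}. Inspecting the sample descriptor does not help, since it is typically unique in either case \citep{AM14}.

\cite{E20} therefore proposed to test the null hypothesis of non-uniqueness, so that a rejection supports the assumption. His test looks for clusters among bootstrap descriptors. Its size guarantee is asymptotic and concerns a fixed population with finitely many descriptors, a non-degenerate quadratic expansion at each, and a covariance matrix of losses of full rank. Like uniqueness itself, these are conditions on the unknown population. They exclude continua of descriptors, which arise from symmetry or from overfitted mixtures. Moreover, a result for a fixed population gives no control when two descriptors are about to merge into a degenerate, or \emph{smeary}, one.

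Stronger guarantees are known for finite parameter spaces, where the question is one of rank verification. \cite{GM87} and \cite{HF19} treat parametric families with symmetry. \cite{Sood25} covers Gaussian vectors with arbitrary covariance, which also removes the restriction to small levels from the Gaussian inequality used by \cite{E20}. For continuous parameters, \cite{CCR24} give a bootstrap test for uniqueness of $k$-means. \cite{BJ25} estimate the whole mean set, and \cite{M26} constructs asymptotic confidence sets for it under Donsker conditions. A small confidence set, however, may still contain several descriptors. We know of no earlier test of non-uniqueness for general losses with a guaranteed level at finite sample size.

The difficulty is that the null hypothesis is a non-convex subset of an infinite dimensional space and has many singularities. At singular points, likelihood ratios need not be asymptotically $\chi^2$ \citep{D09}. Here, we show that a single $\chi^2$ distribution nevertheless bounds all cases, and that only the topological dimension of the parameter space matters.

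We now sketch the result. Let the data space and the parameter space be compact metric spaces, let the latter have covering dimension at most $p$, and let the loss be continuous. Let $N_m$ be the weak closure of the set of measures with more than $m$ descriptors, so that $m=1$ corresponds to non-uniqueness. Let $T(\nu)$ be the divergence from a measure $\nu$ to $N_m$, see Definition~\ref{def:div}. Finally, let $\Pb$ be the Bayesian bootstrap measure of \cite{R81}, which puts uniform Dirichlet weights on the $n$ observations. Theorem~\ref{theo:main} shows that for every population with more than $m$ descriptors
\begin{align*}
\E\Big[\big(n\,T(\Pb)\big)^\ell\Big] \le \E\Big[\big(\chi^2_{m(p+1)}\big)^\ell\Big] \qquad \text{for all integers } n, \ell \ge 1 \,.
\end{align*}
The resulting test is consistent against every population outside $N_m$. Up to squaring the sample size, it matches every valid test with open rejection region, even one designed for the population at hand, see Theorem~\ref{theo:power}. If the null hypothesis is weakly dense, neither our test nor any such competitor has power beyond its level. By \cite{HL26}, this happens for the intrinsic mean on a closed manifold when the data may lie anywhere on it. Section~\ref{sec:scenarios} describes when the test is informative for means, non-linear regression and mixture clustering.

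The proof has three steps. First, a fixed point argument shows that every hemisphere of dimension $k=m(p+1)$ centered at a point of the null hypothesis meets the null hypothesis again. Second, this forces the Hessian of $T$ to have at most $k$ positive eigenvalues. Third, an integration by parts turns this into a recursion between sample sizes $n-1$ and $n$, which we sum from infinity.

Several ideas have precedents. Comparisons of Gaussian neighborhoods of a set with those of a linear subspace go back to \cite{G03}, and \cite{K18} obtained one for complex analytic sets by a martingale argument. Eigenvalue conditions for squared distance functions in higher codimension are used by \cite{AS96}. Our divergence modifies that of empirical likelihood \citep{O90}. The recursion is suggested by the representation of the Fleming--Viot process as a mixture of Dirichlet distributions \citep{EG93}. For a one-sided hypothesis on a real mean, \cite{ZD26} obtain finite sample tests by leave-one-out arguments.

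\section{Non-Uniqueness on a Metric Space}\label{sec:geometry}

In this section we prove the one geometric property of the null hypothesis that is needed later.

\begin{As}[Compactness and Continuity]\label{as:compact}
The data space $Q$ and the parameter space $\cP$ are compact metric spaces and the loss $\rho:\cP\times Q\to\R$ is continuous.
\end{As}

\begin{As}[Finite Covering Dimension]\label{as:dim}
There is an integer $p\ge0$ such that every finite open cover of $\cP$ has a finite open refinement in which no point belongs to more than $p+1$ sets.
\end{As}

Finite sets satisfy Assumption~\ref{as:dim} with $p=0$. It also holds for compact subsets of $p$-dimensional manifolds or polyhedra, and for their quotients by finite groups, see \cite{Eng78}. It places no bound on metric entropy.

\begin{Notation}
Let $\cM$ be the set of finite non-negative Borel measures on $Q$ with the topology of weak convergence, which is metrizable. For $\nu\in\cM$, the Fr\'echet function and the descriptor set are
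\begin{align*}
F_\nu(\theta) := \int\rho(\theta,x)\,d\nu(x)\,, \qquad E(\nu) := \{\theta\in\cP : F_\nu(\theta)=\min F_\nu\}\,.
\end{align*}
For an integer $1\le m<|\cP|$, let $N_m$ be the closure of $\{\sigma\in\cM : |E(\sigma)|>m\}$. Here $|E(\sigma)|=\infty$ is allowed. We write $S^k_+ := \{u\in\R^{k+1} : |u|=1,\ u_{k+1}\ge0\}$ for the closed hemisphere.
\end{Notation}

\begin{Theorem}[Hemisphere Theorem]\label{theo:hemi}
Let $\cP$ be a compact metric space satisfying Assumption~\ref{as:dim} and let $k=m(p+1)$. Let $F:\cP\to\R$ and $G:\cP\to\R^{k+1}$ be continuous. If $F$ has more than $m$ minimizers, then so does $F+u\cdot G$ for some $u\in S^k_+$.
\end{Theorem}

\begin{proof}
Let $K$ be the closed unit ball of $\R^k$. For $z\in K$ let $E_z$ be the set of minimizers of $F+u\cdot G$ with $u=(z,\sqrt{1-|z|^2})$. The map $z\mapsto E_z$ has non-empty values and a compact graph. Assume for a contradiction that $|E_z|\le m$ for all $z$.

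Let $\mu^0,\dots,\mu^m$ be distinct minimizers of $F$, let $G'$ consist of the first $k$ components of $G$, and set
\begin{align*}
g(\theta) := \frac{1}{m+1}\sum_{i=0}^m G'(\mu^i)-G'(\theta)\,.
\end{align*}
Let $|z|=1$ and $\theta\in E_z$. At least one $\mu^i$ lies outside $E_z$, so the average of $F+z\cdot G'$ over the $\mu^i$ strictly exceeds its value at $\theta$. This reads $z\cdot g(\theta)>F(\theta)-\min F\ge0$. By compactness there is an $\eta>0$ such that $z\cdot g(\theta)\ge\eta$ for all such pairs $(z,\theta)$.

By Assumption~\ref{as:dim}, there is a finite cover of $\cP$ by non-empty open sets $U_j$ such that each $g(U_j)$ has diameter less than $\eta/2$ and no point lies in more than $p+1$ of the sets. Choose $g_j\in\R^k$ at distance less than $\eta/2$ from $g(U_j)$ such that any $k$ or fewer of the $g_j$ are linearly independent. With a partition of unity $(\lambda_j)$ subordinate to the cover, the map $\widetilde g:=\sum_j\lambda_jg_j$ satisfies $|\widetilde g-g|<\eta$. Let $C(z)$ be the convex hull of $\widetilde g(E_z)$. Then $z\mapsto C(z)$ has a compact graph and
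\begin{align}\label{eq:outward}
z\cdot y>0 \qquad\text{for } |z|=1,\ y\in C(z)\,.
\end{align}
For any $z\in K$, each point of $C(z)$ is a convex combination of at most $m(p+1)=k$ of the $g_j$. Hence $0\notin C(z)$.

Let $K'$ be the convex hull of all $g_j$. The set-valued map
\begin{align*}
(z,y)\mapsto \{z'\in K : z'\cdot y=-|y|\}\times C(z)
\end{align*}
of $K\times K'$ into itself has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $(z,y)$. As $y\in C(z)$, we have $y\ne0$ and thus $z=-y/|y|$. This contradicts \eqref{eq:outward}.
\end{proof}

We restate this property in terms of reweighted measures.

\begin{Def}\label{def:balanced}
Let $k\ge1$. A non-empty closed cone $N\subset\cM$ is called \emph{$k$-balanced} if for every $\sigma\in N$ and every Borel map $h:Q\to\R^{k+1}$ with $|h|\le1$ there is a $u\in S^k_+$ such that $(1+u\cdot h)\sigma\in N$.
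\end{Def}

\begin{Cor}\label{cor:balanced}
Under Assumptions~\ref{as:compact} and \ref{as:dim}, the cone $N_m$ is $m(p+1)$-balanced.
\end{Cor}

\begin{proof}
Clearly $N_m$ is a closed cone, and it contains $0$. Let $\sigma_i\to\sigma$ with $|E(\sigma_i)|>m$, and first let $h$ be continuous. Theorem~\ref{theo:hemi} with $F=F_{\sigma_i}$ and $G=\int h(x)\rho(\cdot,x)\,d\sigma_i(x)$ yields $u_i\in S^k_+$ with $(1+u_i\cdot h)\sigma_i\in N_m$. Along a subsequence $u_i\to u$, and the limit $(1+u\cdot h)\sigma$ lies in $N_m$. For Borel $h$, take continuous $h_i\to h$ in $L^1(\sigma)$ with $|h_i|\le1$ and pass to a convergent subsequence of the corresponding $u_i$ once more.
\end{proof}

The classical central limit theorem for descriptors needs an invertible Hessian in addition to uniqueness. For smooth losses, both requirements can be treated together at no extra cost.

\begin{As}[Smooth Loss]\label{as:smooth}
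The space $\cP$ is a closed smooth manifold of dimension $p\ge1$ and $x\mapsto\rho(\cdot,x)$ is a continuous map from $Q$ to $C^2(\cP)$.
\end{As}

\begin{Prop}\label{prop:sing}
Under Assumptions~\ref{as:compact} and \ref{as:smooth}, let $\Ns$ be the set of all $\sigma\in\cM$ for which $F_\sigma$ has several minimizers or a singular Hessian at its minimizer. Then $\Ns$ is a closed and $(p+1)$-balanced cone.
\end{Prop}

\begin{proof}
See Appendix~\ref{app:sing}.
\end{proof}

\section{Finite Sample Bounds for the Distance to Non-Uniqueness}\label{sec:bounds}

\subsection{Preliminaries}

In this section $Q$ is a compact metric space and $N\subset\cM$ is a $k$-balanced cone.

\begin{Def}\label{def:div}
For $a,b\ge0$, with $0\log0=0$, let
\begin{align*}
\phi(a,b) := \begin{cases} 2(\sqrt a-\sqrt b)^2 & \text{for } b\le a\,,\\ a\log(a/b)-a+b & \text{for } b>a\,.\end{cases}
\end{align*}
For $\nu,\sigma\in\cM$ and any $\lambda\in\cM$ dominating both, define
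\begin{align*}
D(\nu,\sigma) := \int\phi\Big(\frac{d\nu}{d\lambda},\frac{d\sigma}{d\lambda}\Big)\,d\lambda\,, \qquad T(\nu) := \inf_{\sigma\in N}D(\nu,\sigma)\,.
\end{align*}
\end{Def}

Since $\phi$ is homogeneous, $D$ does not depend on $\lambda$. One can read $T(\nu)$ as the least cost of moving $\nu$ into $N$ by changing its weights and adding mass elsewhere in $Q$. The two branches of $\phi$ are chosen to make both inequalities in part (ii) of the next lemma hold. The Hellinger and Kullback--Leibler divergences each satisfy only one of them.

\begin{Lem}\label{lem:div}\phantom{}
\begin{enumerate}[(i)]
\item $(\sqrt a-\sqrt b)^2\le\phi(a,b)\le2(\sqrt a-\sqrt b)^2$.
\item $\phi(\cdot,b)$ is $C^2$ on $(0,\infty)$, with $0\le a\,\partial_a^2\phi\le1$ and $a\,(\partial_a\phi)^2\le2\phi$.
\item The infimum defining $T$ is attained and $T$ is lower semicontinuous. Furthermore, $T(c\nu)=cT(\nu)$ for $c\ge0$, $T(\nu)\le2\nu(Q)$, and $T(\nu)=0$ if and only if $\nu\in N$.
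\end{enumerate}
\end{Lem}

\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

We call a function \emph{locally semiconcave} if it is locally the sum of a concave function and a $C^2$ function. This property is preserved when a non-decreasing $C^2$ function is applied to its values. By Alexandrov's theorem, a locally semiconcave function has a second order Taylor expansion at almost every point, and its distributional Hessian is the pointwise Hessian plus a negative semidefinite singular measure \citep[Chapter 6]{EvG92}. Second derivatives below are the pointwise ones.

\subsection{Differential Inequalities}

\begin{Prop}\label{prop:diff}
Let $P_1,\dots,P_J$ be probability measures concentrated on disjoint Borel sets $A_1,\dots,A_J\subset Q$. For $w\in[0,\infty)^J$ set $\nu_w:=\sum_jw_jP_j$ and $t(w):=T(\nu_w)$. Then $t$ is continuous and $t(w)-\sum_jw_j\log w_j$ is concave. For almost every $w\in(0,\infty)^J$,
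\begin{align}\label{eq:diff}
\max_j w_j\,\partial_j^2t\le1\,, \qquad \sum_{j=1}^Jw_j(\partial_jt)^2\le2t\,, \qquad \sum_{j=1}^Jw_j\,\partial_j^2t\le k\,.
\end{align}
\end{Prop}

\begin{proof}
Decompose $\sigma\in N$ as $\sum_jf_jP_j+\sigma^\perp$, with $\sigma^\perp$ singular to all $P_j$. Then
\begin{align*}
D(\nu_w,\sigma)=\sum_j\Phi_j(w_j)+\sigma^\perp(Q)\,, \qquad \Phi_j(a):=\int\phi(a,f_j)\,dP_j\,.
\end{align*}
By Lemma~\ref{lem:div}, dominated convergence and the Cauchy--Schwarz inequality, $\Phi_j$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $a\Phi_j''(a)\le1$ and $a\Phi_j'(a)^2\le2\Phi_j(a)$. Taking the infimum over $\sigma$ gives the concavity claim and shows that $t$ is upper semicontinuous. It is lower semicontinuous by Lemma~\ref{lem:div}~(iii).

Fix $w\in(0,\infty)^J$ at which $t$ has a second order expansion, with Hessian $H$. Let $\sigma\in N$ attain $t(w)$. The function $w'\mapsto D(\nu_{w'},\sigma)$ touches $t$ from above at $w$. Therefore $\partial_jt(w)=\Phi_j'(w_j)$ and $H\le W^{-1}$ as quadratic forms, where $W:=\operatorname{diag}(w)$. This gives the first two inequalities.

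We claim that $H$ has at most $k$ positive eigenvalues. For small $v\in\R^J$ set $h_v:=\sum_j(v_j/w_j)\mathbf 1_{A_j}$, so that $\nu_{w+v}=(1+h_v)\nu_w$. By homogeneity of $\phi$,
\begin{align*}
D\big(\nu_{w+v},(1+h_v)\sigma\big)=t(w)+L(v)
\end{align*}
with a linear form $L$. Suppose that $H$ is positive definite on a subspace of dimension $k+1$. Choose an orthonormal basis $b_1,\dots,b_{k+1}$ of this subspace such that the linear form $L'(v):=\nabla t(w)\cdot v-L(v)$ vanishes at $b_1,\dots,b_k$ and is non-negative at $b_{k+1}$. For small $\eps>0$, apply Definition~\ref{def:balanced} to $h=\eps(h_{b_1},\dots,h_{b_{k+1}})$. We obtain $v=\eps\sum_iu_ib_i$ with $|v|=\eps$, $L'(v)\ge0$ and $(1+h_v)\sigma\in N$. Hence
\begin{align*}
0\ge t(w+v)-t(w)-L(v)=L'(v)+\tfrac12v^THv+o(\eps^2)\,,
\end{align*}
which is impossible for small $\eps$. This proves the claim.

The matrix $W^{1/2}HW^{1/2}$ thus has at most $k$ positive eigenvalues, none of which exceeds $1$. Its trace is at most $k$, which is the third inequality.
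\end{proof}

\subsection{A Moment Bound for the Bayesian Bootstrap}

Let $X_1,X_2,\dots$ be i.i.d.\ with distribution $P$, and let $\xi_1,\xi_2,\dots$ be i.i.d.\ standard exponential and independent of the data. The Bayesian bootstrap measure is
\begin{align*}
\Pb := \frac{1}{S_n}\sum_{i=1}^n\xi_i\,\delta_{X_i}\,, \qquad S_n:=\sum_{i=1}^n\xi_i\,.
\end{align*}
All probabilities and expectations refer to data and weights jointly. We write $\chi^2_k(\lambda)$ for a variable distributed as $|y+Z|^2$, where $Z\sim\mathcal N(0,I_k)$ and $|y|^2=\lambda$.

\begin{Theorem}[Finite Sample Moment Bound]\label{theo:main}
Let $Q$ be a compact metric space and let $N\subset\cM$ be a $k$-balanced cone. For every probability measure $P$ on $Q$ and all integers $n,\ell\ge1$,
\begin{align*}
\E\Big[\big(n\,T(\Pb)\big)^\ell\Big]\le\E\Big[\chi^2_k\big(n\,T(P)\big)^\ell\Big]\,.
\end{align*}
Under Assumptions~\ref{as:compact} and \ref{as:dim} this applies to $N=N_m$ with $k=m(p+1)$. If $P$ has more than $m$ descriptors, the right hand side is then the $\ell$-th moment of the central $\chi^2_{m(p+1)}$ distribution.
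\end{Theorem}

\begin{proof}
Partition $Q$ into finitely many Borel sets of diameter at most $\eps$. Let $A_1,\dots,A_J$ be those of positive probability and set $P_j:=P(\,\cdot\mid A_j)$. We use $\nu_w$ and $t$ from Proposition~\ref{prop:diff}. Let $V_n\in[0,\infty)^J$ have the entries $\sum_{i\le n}\xi_i\mathbf 1_{A_j}(X_i)$, and define
\begin{align*}
\beta_\ell(n):=\E\big[t(V_n/S_n)^\ell\big]\,, \qquad \beta_0(n):=1\,, \qquad \kappa_\ell:=\ell\,(k+2\ell-2)\,.
\end{align*}

\emph{Step 1: Removing one observation.} For $a\in\mathbb N_0^J$, let $\Gamma_a$ be a vector of independent gamma variables with shapes $a_j$ and scale $1$, where shape $0$ means the constant $0$. Set $U_\ell(a):=\E[t(\Gamma_a)^\ell]$. Fix $a$ with $\sum_ja_j=n\ge2$ and apply Proposition~\ref{prop:diff} to those $P_j$ for which $a_j\ge1$. Almost everywhere on the corresponding face of the orthant, \eqref{eq:diff} gives
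\begin{align*}
\sum_{j:\,a_j\ge1}w_j\,\partial_j^2(t^\ell)\le k\ell\,t^{\ell-1}+2\ell(\ell-1)\,t^{\ell-1}=\kappa_\ell\,t^{\ell-1}\,.
\end{align*}
Each summand is at most $\ell(2\ell-1)t^{\ell-1}$, and $0\le t(w)\le2\sum_jw_j$. We can therefore apply the integration by parts of Lemma~\ref{lem:gamma} to $t^\ell$ in each coordinate, conditionally on the other coordinates. With the unit vectors $e_j$, summation yields
\begin{align*}
\sum_{j:\,a_j\ge1}a_j\big(U_\ell(a+e_j)-2U_\ell(a)+U_\ell(a-e_j)\big)\le\kappa_\ell\,U_{\ell-1}(a)\,.
\end{align*}
The sum $S$ of the entries of $\Gamma_a$ is gamma distributed with shape $n$ and independent of $\Gamma_a/S$. The form of the gamma density and the homogeneity of $t$ give
\begin{align*}
\sum_ja_jU_\ell(a+e_j)=\E\big[S\,t(\Gamma_a)^\ell\big]=\frac{\E[S^{\ell+1}]}{\E[S^\ell]}\,U_\ell(a)=(n+\ell)\,U_\ell(a)\,.
\end{align*}
In consequence,
\begin{align}\label{eq:loo}
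\sum_{j:\,a_j\ge1}a_j\,U_\ell(a-e_j)\le(n-\ell)\,U_\ell(a)+\kappa_\ell\,U_{\ell-1}(a)\,.
\end{align}

\emph{Step 2: A recursion in the sample size.} Now let $a$ be the vector of counts of $X_1,\dots,X_n$ in the sets $A_j$. Given $a$, the vector $V_n$ is distributed as $\Gamma_a$. Thus $\E[U_\ell(a)]=(n)_\ell\,\beta_\ell(n)$, where $(n)_\ell:=\E[S_n^\ell]=n(n+1)\cdots(n+\ell-1)$. The left hand side of \eqref{eq:loo} is a sum over the $n$ ways to delete one observation, so its expectation is $n\,(n-1)_\ell\,\beta_\ell(n-1)$. We take expectations in \eqref{eq:loo} and divide by $(n)_{\ell-1}$ to get
\begin{align*}
n(n-1)\,\beta_\ell(n-1)\le(n-\ell)(n+\ell-1)\,\beta_\ell(n)+\kappa_\ell\,\beta_{\ell-1}(n)\,.
\end{align*}
Since $(n-\ell)(n+\ell-1)=n(n-1)-\ell(\ell-1)$, it follows that
\begin{align}\label{eq:rec}
\beta_\ell(n-1)\le\beta_\ell(n)+\Big(\frac1{n-1}-\frac1n\Big)\,\kappa_\ell\,\beta_{\ell-1}(n)\qquad\text{for } n\ge2\,.
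\end{align}

\emph{Step 3: Summation from infinity.} By the law of large numbers, $V_n/S_n\to(P(A_j))_j$ almost surely. As $t$ is continuous and bounded on the simplex, $\beta_\ell(n)\to T(P)^\ell$. Let $M_\ell(s):=\E[|y+\sqrt sZ|^{2\ell}]$, where $Z\sim\mathcal N(0,I_k)$ and $|y|^2=T(P)$. On $\R^k$ we have $\frac12\Delta|x|^{2\ell}=\kappa_\ell|x|^{2\ell-2}$, so $M_\ell'=\kappa_\ell M_{\ell-1}$ and all $M_\ell$ are non-decreasing. We show $\beta_\ell(n)\le M_\ell(1/n)$ for all $n\ge1$ by induction on $\ell$. The case $\ell=0$ is trivial. For $\ell\ge1$, summing \eqref{eq:rec} gives
\begin{align*}
\beta_\ell(n)\le T(P)^\ell+\sum_{i>n}\Big(\frac1{i-1}-\frac1i\Big)\kappa_\ell M_{\ell-1}\Big(\frac1i\Big)\le M_\ell(0)+\int_0^{1/n}\kappa_\ell M_{\ell-1}(s)\,ds=M_\ell\Big(\frac1n\Big)\,.
\end{align*}

\emph{Step 4: Refining the partition.} The last bound does not depend on the partition. The measure $\nu_{V_n/S_n}$ arises from $\Pb$ by spreading each atom over its cell, so it converges weakly to $\Pb$ almost surely along any sequence $\eps\to0$. Lower semicontinuity of $T$ and Fatou's lemma give $\E[T(\Pb)^\ell]\le M_\ell(1/n)$. Multiplication by $n^\ell$ proves the inequality. The remaining claims follow from Corollary~\ref{cor:balanced} and from $T(P)=0$ for $P\in N$.
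\end{proof}

\begin{Prop}[Sharpness]\label{prop:sharp}
For all $m\ge1$ and $p\ge0$ there are spaces and a loss satisfying Assumptions~\ref{as:compact} and \ref{as:dim}, and a population with more than $m$ descriptors, such that for $N=N_m$ every moment of $n\,T(\Pb)$ converges to that of $\chi^2_{m(p+1)}$.
\end{Prop}

\begin{proof}
See Appendix~\ref{app:sharp}. For $m=1$ the example is the extrinsic mean on the sphere $S^p$.
\end{proof}

\subsection{The Gaussian Model}

If the sample Fr\'echet function is exactly Gaussian, no bootstrap is needed and the comparison holds for all quantiles of the likelihood ratio statistic.

\begin{Theorem}[Gaussian Likelihood Ratio]\label{theo:gauss}
Let $\cP$ be a compact metric space satisfying Assumption~\ref{as:dim}, and let $F:\cP\to\R$ and $G:\cP\to\R^d$ be continuous. Assume that the set $\Theta$ of all $a\in\R^d$ for which $F+a\cdot G$ has more than $m$ minimizers is non-empty. Let $Y\sim\mathcal N(y,\Sigma)$ with $\Sigma$ positive definite and set $\Lambda(x):=\inf_{a\in\Theta}(x-a)^T\Sigma^{-1}(x-a)$. Then for all $c\ge0$
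\begin{align*}
\Prob\big(\Lambda(Y)>c\big)\le\Prob\big(\chi^2_{m(p+1)}(\Lambda(y))>c\big)\,.
\end{align*}
\end{Theorem}

\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\begin{Rm}
For finite $\cP$, $m=1$ and $y\in\Theta$, the $\chi^2_1$ bound follows from \cite{Sood25}. For $p\ge1$, one degree of freedom is not enough, even with exactly two non-degenerate minimizers. On $S^p\subset\R^{p+1}$ take $F(\theta)=-\eps\theta_1^2$, $G(\theta)=\theta$ and $Y\sim\mathcal N(0,I_{p+1})$. Then $\Theta=\{a: a_1=0,\ |a|<2\eps\}$, so $\Lambda(Y)\to|Y|^2\sim\chi^2_{p+1}$ as $\eps\to0$.
\end{Rm}

\section{Hypothesis Test}\label{sec:test}

Let $N=N_m$ and $k=m(p+1)$. For $\alpha\in(0,1)$, let $c_\alpha>k$ be the solution of $\pi(c_\alpha)=\alpha$, where
\begin{align*}
\pi(c):=(c/k)^{k/2}e^{-(c-k)/2}\quad\text{for } c>k\,, \qquad \pi(c):=1\quad\text{for } c\le k\,.
\end{align*}
The inequality $\log(2+3s)\le1+s$ for $s\ge0$ shows that $c_\alpha\le2k+3\log(1/\alpha)$. Draw $B\ge1$ Bayesian bootstrap measures $\Prob_n^{*1},\dots,\Prob_n^{*B}$ from the same sample with independent weights.

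\begin{Test}\label{test}$ $\\
\textnormal{\textbf{Null hypothesis and alternative:}}
\begin{itemize}
\item[] $H_0:\ |E(P)|>m$, \quad $H_1:\ |E(P)|\le m$.
\end{itemize}
\textnormal{\textbf{Test statistic:}}
\begin{itemize}
\item[] $\Tn:=\frac nB\sum_{b=1}^BT(\Prob_n^{*b})$.
\end{itemize}
\textnormal{\textbf{Rejection region and p-value:}}
\begin{itemize}
\item[] Reject if $\Tn>c_\alpha$. The p-value is $\pi(\Tn)$.
\end{itemize}
\end{Test}

Under Assumption~\ref{as:smooth} one may instead take $N=\Ns$, $k=p+1$ and $H_0: P\in\Ns$. A rejection then supports uniqueness and an invertible Hessian together. Theorems~\ref{theo:size} and \ref{theo:power} hold for this variant with the same proofs.

\begin{Theorem}[Finite Sample Test Size]\label{theo:size}
Under Assumptions~\ref{as:compact} and \ref{as:dim}, we have $\Prob(\Tn>c_\alpha)\le\alpha$ for all $n\ge1$, $B\ge1$, $\alpha\in(0,1)$ and every probability measure $P\in N$. In particular, this holds for every $P$ satisfying $H_0$.
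\end{Theorem}

\begin{proof}
For $0\le\lambda<1/2$, Jensen's inequality and Theorem~\ref{theo:main}, applied to each term of the exponential series, give $\E[e^{\lambda\Tn}]\le\E[e^{\lambda nT(\Pb)}]\le(1-2\lambda)^{-k/2}$. Apply Markov's inequality with $\lambda=(1-k/c_\alpha)/2$.
\end{proof}

\begin{Rm}
The test also gives an upper confidence bound for the number of descriptors. Fix $m_0<|\cP|$ and test $m=m_0,m_0-1,\dots,1$, stopping at the first non-rejection. Report the last rejected $m$, or $\infty$ if there is none. This value can be smaller than $|E(P)|$ only if the true hypothesis with $m=\min\{m_0,|E(P)|-1\}$ was rejected. That has probability at most $\alpha$.
\end{Rm}

We compare the power with that of other tests. A test on $r$ observations is a Borel function $\tau:Q^r\to[0,1]$, the probability of rejection. It has \emph{level $\alpha$ on $N$} if $\int\tau\,d\sigma^{\otimes r}\le\alpha$ for all probability measures $\sigma\in N$. If $H_0$ is closed, as for $\Ns$, this is the usual notion of level. In general, a lower semicontinuous test with level $\alpha$ on $H_0$ has level $\alpha$ on $N$ by the portmanteau theorem. This covers all tests with open rejection region, and all tests if $Q$ is finite. None of these has power above $\alpha$ at any $P\in N$.

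\begin{Theorem}[Test Power]\label{theo:power}
Under Assumptions~\ref{as:compact} and \ref{as:dim}, the following holds for every population $P$ and every choice of $B$, which may depend on $n$.
\begin{enumerate}[(i)]
\item If $P\notin N$, then $\Prob(\Tn>c_\alpha)\to1$ as $n\to\infty$.
\item If some test on $r$ observations has level $1/3$ on $N$ and power at least $2/3$ at $P$, then
\begin{align*}
\Prob(\Tn>c_\alpha)\ge1-\frac{288\,r^2}{n}\qquad\text{for all } n>72\,r\,c_\alpha\,.
\end{align*}
\item Let $\Psi$ be a continuous map from $Q$ to the unit ball of a Hilbert space, and let $0<\delta\le2$. If $\|\int\Psi\,d(P-\sigma)\|\ge\delta$ for all probability measures $\sigma\in N$, then
\begin{align*}
\Prob(\Tn>c_\alpha)\ge1-\frac{16}{n\delta^2}\qquad\text{for all } n>32\,c_\alpha/\delta^2\,.
\end{align*}
\end{enumerate}
\end{Theorem}

\begin{proof}
Suppose that $\Prob(T(\Pb)<\eta)\le\gamma$ and $n\eta>2c_\alpha$. By Markov's inequality, with probability at least $1-2\gamma$ at least half of the $B$ bootstrap measures have $T\ge\eta$, and then the test rejects. It remains to find $\eta$ and $\gamma$ in each case. We may assume $N\ne\{0\}$, since otherwise $T(\Pb)=2$.

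For probability measures $\nu,\sigma$ with Hellinger affinity $A:=\int\sqrt{d\nu\,d\sigma}$ and for $c\ge0$, Lemma~\ref{lem:div}~(i) and Le Cam's inequality give
\begin{align}\label{eq:tv}
D(\nu,c\sigma)\ge1+c-2\sqrt c\,A\ge1-A^2\ge\frac{1-A^{2r}}{r}\ge\frac1r\,d_{\mathrm{TV}}(\nu^{\otimes r},\sigma^{\otimes r})^2\,.
\end{align}

(i) Almost surely $\Pb\to P$ weakly. By Lemma~\ref{lem:div}~(iii) we can take $\eta=T(P)/2>0$ and $\gamma\to0$.

(ii) Let $\tau$ be the given test and write $R(\nu):=\int\tau\,d\nu^{\otimes r}$. Given the weights, draw indices $I_1,\dots,I_{2r}$ independently with probabilities $\xi_i/S_n$. Then
\begin{align*}
\E\big[(R(\Pb)-R(P))^2\big]=\E\big[(\tau(X_{I_1},\dots,X_{I_r})-R(P))\,(\tau(X_{I_{r+1}},\dots,X_{I_{2r}})-R(P))\big]\,.
\end{align*}
The product is at most $1$, and it has conditional mean zero if all indices are distinct. Two given indices agree with probability $\E[\sum_i\xi_i^2/S_n^2]=2/(n+1)$, so the expectation is at most $4r^2/n$. Hence $R(\Pb)\ge1/2$ except with probability $\gamma=144r^2/n$. On this event $d_{\mathrm{TV}}((\Pb)^{\otimes r},\sigma^{\otimes r})\ge1/6$ for all probability measures $\sigma\in N$. By \eqref{eq:tv} we can take $\eta=1/(36r)$.

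(iii) We have $\E[\|\int\Psi\,d(\Pb-P)\|^2]\le2/(n+1)$, so the norm is at most $\delta/2$ except with probability $\gamma=8/(n\delta^2)$. On this event $d_{\mathrm{TV}}(\Pb,\sigma)\ge\delta/4$ for all probability measures $\sigma\in N$. By \eqref{eq:tv} with $r=1$ we can take $\eta=\delta^2/16$.
\end{proof}

For a sufficiently smooth loss one can take $\Psi(x)$ proportional to $\rho(\cdot,x)$ in a Sobolev space. Part (iii) then says that the test detects populations whose Fr\'echet function is a large multiple of $n^{-1/2}$ away from those of the null hypothesis.

In part (ii) the competing test may be tailored to $P$, and the constants depend neither on the loss nor on the data space. Such a statement is false for general hypotheses. For instance, one observation distinguishes any given finitely supported population from the uniform distribution on $[0,1]$. But averaging over empirical measures of $M$ uniform points, with $M\to\infty$, shows that no single test of fixed sample size detects them all. For non-uniqueness, the price of not knowing $P$ is at most quadratic, and this exponent is the right one.

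\begin{Prop}[Optimality of the Exponent]\label{prop:lower}
There are constants $c,C>0$ such that for all large $J$ there are a problem with $|Q|=J$, $p=0$, $m=1$ and a set $\mathcal A$ of populations with the following properties. Each $P\in\mathcal A$ satisfies the condition of Theorem~\ref{theo:power}~(ii) with $r\le C\sqrt J$. Any single test with level $1/5$ on $H_0$ and power at least $4/5$ on all of $\mathcal A$ needs at least $cJ/\log J$ observations.
\end{Prop}

\begin{proof}
We use two facts on testing distributions on $Q=\{1,\dots,J\}$ with both error probabilities at most $1/5$. They are contained in \citet[Theorem 1.1]{CJKL21}, who also give their history and attribute the second to Valiant and Valiant. First, any given distribution can be distinguished from all those at $\ell_1$-distance at least $1/4$ with $C\sqrt J$ observations. Second, for the uniform distribution $q$, distinguishing $\|P-q\|_1\le1/4$ from $\|P-q\|_1\ge1/2$ needs $cJ/\log J$ observations.

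Let $\cP:=\{0\}\cup(\{-1,1\}^J\times\{1,2\})$, with $\rho(0,x):=0$ and $\rho((s,i),x):=\frac12-s_x+s\cdot q$. The minimum of $F_P$ over $\cP\setminus\{0\}$ is $\frac12-\|P-q\|_1$, and it is attained at least twice. Thus $H_0$ is the set $\{P:\|P-q\|_1\ge1/2\}$. The claims follow with $\mathcal A:=\{P:\|P-q\|_1\le1/4\}$.
\end{proof}

\begin{Rm}
Our results leave three practical matters open.
\begin{enumerate}
\item The test is conservative, because it uses a Chernoff bound and the bootstrap weights add variance. We do not prove a finite sample bound for the unweighted empirical measure.
\item Evaluating $T$ is a non-convex optimization problem, and we give neither a general algorithm nor simulations. Theorem~\ref{theo:size} remains true if $T$ is replaced by any measurable lower bound. A local search yields only an upper bound and does not suffice.
\item The compact set $Q$ must be fixed in advance, since $T$ takes into account mass at unobserved points of $Q$.
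\end{enumerate}
\end{Rm}

\section{Application to Model Scenarios}\label{sec:scenarios}

We return to the three kinds of descriptors studied by \cite{E20}. Regularity plays no role for the level of Test~\ref{test}. It is useful to verify that a population lies outside $N_m$.

\begin{Prop}\label{prop:regular}
Under Assumptions~\ref{as:compact} and \ref{as:dim}, let $P$ have at most $m$ descriptors. Suppose that each has an open neighborhood $U$ with a Euclidean chart in which $\rho$ has first and second derivatives in $\theta$ that are continuous on $U\times Q$. Suppose also that the Hessian of $F_P$ is positive definite at each descriptor. Then $P\notin N_m$, so Test~\ref{test} is consistent against $P$.
\end{Prop}

\begin{proof}
Around each descriptor choose a closed coordinate ball on which the Hessian of $F_P$ is positive definite. As $\sigma\to P$ weakly, $F_\sigma\to F_P$ uniformly on $\cP$ and in $C^2$ on these balls. For $\sigma$ near $P$, all minimizers of $F_\sigma$ therefore lie in the balls, and $F_\sigma$ is strictly convex on each ball. Hence $|E(\sigma)|\le m$ in a neighborhood of $P$.
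\end{proof}

\subsection{Means on Manifolds}

Extrinsic means on a smoothly embedded closed manifold satisfy Assumption~\ref{as:smooth}. For the intrinsic mean on a closed connected Riemannian manifold, Proposition~\ref{prop:regular} applies if the mean is unique, has a positive definite Hessian, and its cut locus does not meet $Q$. An example is given by directions on the circle which are recorded on a finite grid $Q$, if the mean is unique and its antipode is not a grid point.

\begin{Int}
Some restriction on the data is necessary for intrinsic means. If $Q=\cP$ is a closed connected Riemannian manifold of positive dimension, populations with several means are dense in total variation \citep[Theorem A]{HL26}. Then $T=0$ for $m=1$, and no test with level $\alpha$ on all of $H_0$ has power above $\alpha$ anywhere. Non-trivial guarantees in that setting have to be asymptotic for a fixed population, as in \cite{E20}, or restricted to a smaller model.
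\end{Int}

\subsection{Non-Linear Regression and Mixture Clustering}

For least squares regression, $\rho(\theta,(x,y))=(y-f(x,\theta))^2$. If $f$ is continuous, the data lie in a known compact set and $\cP\subset\R^p$ is compact, the test for uniqueness is valid with $p+1$ degrees of freedom. Kinks of $f$ and minimizers on the boundary of $\cP$ do not affect the level.

For mixture clustering on a compact data space, let $\rho$ be the negative logarithm of the mixture density. Let $\cP$ be a compact set of parameters in a $p$-dimensional manifold, on which the density is positive and jointly continuous, taken modulo permutation of the labels. Again $k=p+1$.

\begin{Int}
If the population is a mixture from the model with fewer components than are fitted, a component can be split in a continuum of ways. The descriptor set is then infinite. This case is central when uniqueness is used to choose the number of clusters. It lies outside any theory for finitely many minimizers, and it is covered by Theorem~\ref{theo:size} at every sample size.
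\end{Int}

\appendix

\section{Auxiliary Results}

\subsection{Proof of Lemma \ref*{lem:div}}\label{app:div}

Claim (i) is clear for $b\le a$ and for $a=0$. Otherwise put $b=ax^2$ with $x>1$. The claim becomes $(x-1)^2\le x^2-1-2\log x\le2(x-1)^2$. All three terms vanish at $x=1$, and their derivatives are $2(x-1)$, $2(x-1)(1+1/x)$ and $4(x-1)$.

For $b\le a$ we have $\partial_a\phi=2-2\sqrt{b/a}$, so $a\,\partial_a^2\phi=\sqrt{b/a}$ and $a(\partial_a\phi)^2=2\phi$. For $b=ae^s$ with $s\ge0$ we have $\partial_a\phi=-s$, so $a\,\partial_a^2\phi=1$ and $a(\partial_a\phi)^2=as^2\le2a(e^s-1-s)=2\phi$. The derivatives agree at $a=b$, which proves (ii).

For (iii), let $\psi(s):=2s/(2+s)$ for $s\ge0$ and $\psi(s):=\log(1+s)$ for $-1<s<0$. Maximizing this concave function plus a linear one shows $\phi(a,b)=\sup_{s>-1}(a\psi(s)-bs)$. Therefore
\begin{align}\label{eq:dual}
D(\nu,\sigma)=\sup\Big\{\int\psi(s(x))\,d\nu(x)-\int s\,d\sigma \;:\; s:Q\to(-1,\infty)\text{ continuous}\Big\}\,.
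\end{align}
Indeed, by monotone convergence $D$ is approached by Borel functions $s$ with values in compact subintervals of $(-1,\infty)$. These can be approximated in $L^1(\nu+\sigma)$ by continuous functions with values in the same interval. By \eqref{eq:dual}, $D$ is jointly lower semicontinuous.

By (i), $D(\nu,\sigma)\ge(\sqrt{\nu(Q)}-\sqrt{\sigma(Q)})^2$, while $0\in N$ and $D(\nu,0)=2\nu(Q)$. So for $\nu$ of bounded mass the infimum can be restricted to those $\sigma\in N$ with mass below a fixed bound, which form a compact set. Attainment and lower semicontinuity follow. The other claims hold because $N$ is a cone and $D(\nu,\sigma)=0$ only for $\nu=\sigma$. \qed

\subsection{Integration by Parts for Gamma Variables}

\begin{Lem}\label{lem:gamma}
Let $g:[0,\infty)\to\R$ be continuous, of polynomial growth, and locally semiconcave on $(0,\infty)$. Suppose that $xg''(x)$ is bounded from above by a polynomial almost everywhere. Let $\Gamma_a$ be gamma distributed with shape $a$ and scale $1$, and $\Gamma_0:=0$. Then for every integer $a\ge1$
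\begin{align*}
a\,\big(\E[g(\Gamma_{a+1})]-2\E[g(\Gamma_a)]+\E[g(\Gamma_{a-1})]\big)\le\E\big[\Gamma_a\,g''(\Gamma_a)\big]\,.
\end{align*}
\end{Lem}

\begin{proof}
The singular part of the distributional second derivative of $g$ is non-positive. Thus, for $x,y,z>0$,
\begin{align*}
g(x+y+z)-g(x+y)-g(x+z)+g(x)\le\int_0^y\!\int_0^zg''(x+s+s')\,ds'\,ds\,.
\end{align*}
To extend this to $x=0$, apply it to $(2\eps,y-\eps,z-\eps)$ and let $\eps\to0$. This is permitted because the positive part of $g''(s+s')$ is $O(1/(s+s'))$ near the origin, hence integrable. Now let $x=\Gamma_{a-1}$ and let $y,z$ be standard exponential, all three independent. By Fubini's theorem, the right hand side has expectation
\begin{align*}
\int_0^\infty\!\int_0^\infty e^{-s-s'}\,\E[g''(\Gamma_{a-1}+s+s')]\,ds'\,ds=\E[g''(\Gamma_{a+1})]=\frac1a\,\E[\Gamma_a\,g''(\Gamma_a)]\,.
\end{align*}
The expectation of the left hand side is the second difference in the claim.
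\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Proposition \ref*{prop:sing}}\label{app:sing}

Let $\mathcal S\subset C^2(\cP)$ be the set of functions with several minimizers or with a singular Hessian at their minimizer. If $f\notin\mathcal S$, every function close to $f$ in $C^2$ has all its minimizers in a small coordinate ball on which its Hessian is positive definite. Hence $\mathcal S$ is closed. The map $\sigma\mapsto F_\sigma$ is continuous from $\cM$ to $C^2(\cP)$, so $\Ns$ is a closed cone. It contains $0$.

We show that every $f\in\mathcal S$ is a $C^2$ limit of functions with several minimizers. We may assume that $f$ has a single minimizer, located at the origin of a chart, and that the unit vector $e$ lies in the kernel of the Hessian. Let $\zeta\ge0$ be smooth and supported in the ball of radius $1/2$, with $\zeta(0)=1$, and set $\zeta_\eps(z):=\zeta(z/\eps-e)$. Let $c_\eps$ be the largest $c$ such that $f-c\zeta_\eps\ge f(0)$ everywhere. Then $f-c_\eps\zeta_\eps$ is minimal both at $0$ and at a point of the support of $\zeta_\eps$. Moreover $0\le c_\eps\le f(\eps e)-f(0)=o(\eps^2)$, so $\|c_\eps\zeta_\eps\|_{C^2}\to0$.

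Now let $\sigma\in\Ns$ and let $h$ be as in Definition~\ref{def:balanced} with $k=p+1$. Choose $f_i\to F_\sigma$ in $C^2$, each with several minimizers. The map $G:=\int h(x)\rho(\cdot,x)\,d\sigma(x)$ is $C^2$. Theorem~\ref{theo:hemi} with $m=1$ gives $u_i\in S^k_+$ such that $f_i+u_i\cdot G\in\mathcal S$. For a limit point $u$ of the $u_i$ we get $F_{(1+u\cdot h)\sigma}=F_\sigma+u\cdot G\in\mathcal S$. \qed

\subsection{Proof of Proposition \ref*{prop:sharp}}\label{app:sharp}

Let $k=m(p+1)$ and split $\R^k$ into $m$ orthogonal copies of $\R^{p+1}$. Let $\cP=Q$ be the union of their unit spheres, and let $\rho(\theta,x):=|\theta-x|^2=2-2\,\theta\cdot x$. Write $y(\sigma):=\int x\,d\sigma(x)$. If $y(\sigma)\ne0$, the descriptors are the directions of those of its $m$ blocks which have maximal norm, so there are at most $m$. If $y(\sigma)=0$, every point is a descriptor. Thus $N_m=\{\sigma:y(\sigma)=0\}$.

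Let $P$ be the uniform distribution, which has mean $0$ and covariance $I_k/k$, and set $y_n:=y(\Pb)$. Since $\E[\xi_1^2]=2$, the vector $\sqrt n\,y_n$ converges in distribution to $\mathcal N(0,2I_k/k)$. We have $\psi(s)\ge s-s^2/2-|s|^3$ for $|s|\le1/2$. On the event $k|y_n|\le1/2$, the choice $s(x)=k\,y_n\cdot x$ in \eqref{eq:dual} therefore gives
\begin{align*}
n\,T(\Pb)\ge nk|y_n|^2-\frac{nk^2}{2}\int(y_n\cdot x)^2\,d\Pb(x)-nk^3|y_n|^3=\frac{nk}{2}|y_n|^2+o_P(1)\,.
\end{align*}
The right hand side converges in distribution to $\chi^2_k$. By Fatou's lemma, the lower limit of each moment of $n\,T(\Pb)$ is at least the corresponding moment of $\chi^2_k$. Theorem~\ref{theo:main} gives the opposite inequality. \qed

\subsection{Proof of Theorem \ref*{theo:gauss}}\label{app:gauss}

Let $k=m(p+1)$. After a linear change of coordinates, $\Sigma=I_d$. Then $\Lambda(x)-|x|^2$ is concave. Let $x$ be a point where $\Lambda$ has a second order expansion, and let $a\in\overline\Theta$ be a nearest point. Since $|\cdot-a|^2$ touches $\Lambda$ from above at $x$, we have $|\nabla\Lambda(x)|^2=4\Lambda(x)$ and $\nabla^2\Lambda(x)\le2I_d$.

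Suppose that $\nabla^2\Lambda(x)$ is positive definite on a subspace of dimension $k+1$, and let $\eps>0$. Apply Theorem~\ref{theo:hemi} at points of $\Theta$ converging to $a$ and pass to a subsequence. This gives a vector $v$ in the subspace with $|v|=\eps$, $\nabla\Lambda(x)\cdot v\ge0$ and $a+v\in\overline\Theta$. Then $\Lambda(x+v)\le\Lambda(x)$, which contradicts the expansion for small $\eps$. Thus $\Delta\Lambda\le2k$ almost everywhere.

Let $f$ be bounded, continuous and non-decreasing. With $Z\sim\mathcal N(0,I_k)$, set $g(s,r):=\E[f(|\sqrt r\,e_1+\sqrt s\,Z|^2)]$ for $s,r\ge0$. For $s>0$, the representation of non-central $\chi^2$ distributions as Poisson mixtures shows that $g$ is smooth and non-decreasing in $r$, with $|\partial_r^jg|\le s^{-j}\|f\|_\infty$. The heat equation on $\R^k$ reads $\partial_sg=k\,\partial_rg+2r\,\partial_r^2g$. Hence $x\mapsto g(s,\Lambda(x))$ is bounded and locally semiconcave, and
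\begin{align*}
\tfrac12\Delta\big[g(s,\Lambda)\big]\le k\,\partial_rg(s,\Lambda)+2\Lambda\,\partial_r^2g(s,\Lambda)=\partial_sg(s,\Lambda)
\end{align*}
almost everywhere, and thus in the sense of distributions. The right hand side grows at most quadratically, so the inequality may be integrated against Gaussian densities. With $Z'\sim\mathcal N(0,I_d)$, the function $s\mapsto\E[g(1-s,\Lambda(y+\sqrt s\,Z'))]$ therefore has a non-positive derivative on $(0,1)$. It is continuous on $[0,1]$, and comparing its end points gives $\E[f(\Lambda(Y))]\le\E[f(\chi^2_k(\Lambda(y)))]$. Let $f$ increase to the indicator function of $(c,\infty)$. \qed

\end{document}
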